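\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,textheight=9in,textwidth=5.8in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\bench}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\lgd}{\textnormal{\textsc{lg}}}
\newcommand{\lgm}{\textnormal{\textsc{lg}}_m}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Example Difficulty is Worth Exponentially Many Training Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
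A risk certificate for an arbitrary learning algorithm is usually obtained by withholding $t$ of the $m$ examples. We determine how much can be gained by retraining the algorithm $M$ times. Take the squared loss and a fixed confidence level. If the training sets are chosen in advance, as in cross-validation, bagging and de-biasing by online estimators, the best certificate is as accurate as a test set of size $\min\{m,\,t\log(2M),\,t^2\}$, up to constants. If they may depend on which examples earlier models found difficult, the size becomes $\min\{m,\,tM,\,t^2\}$, up to logarithms. Our certificates are explicit, apply to every bounded exp-concave loss, and assume nothing about the stability or complexity of the algorithm. The main technical tool is an exponential inequality for ordinary cross-validation, in which an observable PAC-Bayesian free energy replaces the stability assumption.
\end{abstract}

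\section{INTRODUCTION AND OVERVIEW}

A predictor is more useful when it comes with a certificate: a number, computed from the data, that bounds its risk with probability $1-\delta$. The simplest is the test set bound \citep{langford}. We withhold $t$ of the $m$ examples from training and add $O(\sqrt{\lgd/t})$ to the error on them, where $\lgd:=\log(1/\delta)$. This works for any algorithm, but an accurate certificate costs a large part of the sample.

PAC-Bayes bounds \citep{mcallester} use every example for both purposes. They pay instead a Kullback--Leibler complexity term, which often leaves them weaker than the test set bound \citep{foong}. \citet{biggs} reduce the effect of this term by spending computation. They retrain the algorithm on each prefix of the sample, take the resulting loss on the next example as the \emph{difficulty} of that example, and subtract it from the loss being bounded.

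Their construction raises a basic question: \emph{how much accuracy can a certificate gain from retraining, and what is knowledge of example difficulty worth?}

We answer it with matching upper and lower bounds. For the squared loss and fixed $\delta$, the best possible certificates are as accurate as test sets of the following sizes.
\begin{center}
\begin{tabular}{lll}
\toprule
Choice of the $M$ training sets & Equivalent test set size & Tight up to\\
\midrule
Fixed in advance & $\min\{m,\ t\log(2M),\ t^2\}$ & constants\\
Guided by example difficulty & $\min\{m,\ tM,\ t^2\}$ & logarithms\\
\bottomrule
\end{tabular}
\end{center}
Below the common ceiling, each guided run is worth about $t$ further test examples. Without guidance, the same gain requires doubling the number of runs.

\subsection{NOTATION}

The loss is $\ell:\mathcal W\times\mathcal Z\to[0,1]$ and the sample is $S=Z_{1:m}\sim\D^m$. We write $\ell_w=\ell(w,\cdot)$, $\risk(w)=\E_{Z\sim\D}\ell_w(Z)$ and $\risk(\rho)=\E_{W\sim\rho}\risk(W)$. The norm $\|\cdot\|$ is that of $L^2(\D)$, and $\kl$ is the divergence between Bernoulli laws. All spaces are standard Borel and all maps measurable. The positive constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on the parameter $\alpha$ below.

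A \emph{learner} $\A$ maps finite sequences of examples to $\mathcal W$. A randomised learner is covered by fixing its seed. For $1\le t<m$, our benchmark is the expected risk after withholding $t$ examples,
\[
\bench:=\E\,\risk(\A(Z_{1:m-t})).
\]
An \emph{$M$-run certifier} receives $S$, runs $\A$ on at most $M$ subsamples, and sees the resulting hypotheses in full. It has no other access to $\A$, but may use randomness and unlimited computation. It outputs a distribution $\rho$ on $\mathcal W$ and a number $B$. It is \emph{valid} if $\Pr(\risk(\rho)>B)\le\delta$ for every $\A$ and $\D$. Its \emph{price} is
\[
\sup_{\A,\D}\ \big\{\E\max(B,\risk(\rho))-\bench\big\}.
\]
The maximum stops it from profiting when it is wrong. The test set bound has price $O(\sqrt{\lgd/t})$.

A certifier is \emph{blind} if it chooses all its subsamples, possibly as functions of $S$, before seeing any hypothesis. A general certifier is called \emph{guided}.

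For $\alpha\in(0,\frac12]$, the loss is \emph{$\alpha$-curved} if any two outputs $w,w'$ of the learner have a midpoint $w\oplus w'\in\mathcal W$ with
\begin{equation}\label{eq:curved}
\ell_{w\oplus w'}\le\tfrac12(\ell_w+\ell_{w'})-\alpha(\ell_w-\ell_{w'})^2 .
\end{equation}
The squared loss $(h(x)-y)^2/4$ on $[-1,1]$ is $\frac1{16}$-curved. Every bounded exp-concave loss is curved. So is binary classification when the final predictor may abstain at cost $\frac12-\alpha$, with $w\oplus w'$ abstaining where $w$ and $w'$ disagree \citep{bousquet}.

\subsection{EXCESS LOSSES AND DE-BIASING}

\citet{mhammedi} and \citet{biggs} bound the excess loss relative to reference predictors trained on parts of the sample. \citet{wu} iterate this idea, and \citet{thiemann} place a prior on models trained on different splits. The gains of these bounds depend on a small complexity term or on close agreement between the models. Neither is guaranteed for an arbitrary learner.

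\paragraph{Contributions on de-biasing.}
Online estimators are trained on prefixes fixed in advance, so they are blind. We show that no blind method with polynomially many runs improves the worst-case price of the test set bound by more than $O(\sqrt{\log m})$. Difficulty becomes exponentially more valuable when it is also used to \emph{choose the next training set}.

\subsection{CROSS-VALIDATION-BASED BOUNDS}

\citet{blum} show that cross-validation is never worse than a single held-out fold. Under stability assumptions it can be as accurate as a test set of size $m$ \citep{kale,austern,bayle}. This fails in general \citep{nachum}, and stability cannot be verified for a black box from a sample of about its training size \citep{kim}. Bagging supplies some stability without assumptions \citep{soloff}, but in the worst case only at scale $t^{-1/2}$, which is that of the test set bound. We know of no published certifier, valid for all learners, whose price is of smaller order than $t^{-1/2}$.

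\paragraph{Contributions on cross-validation.}
We prove that cross-validation can be inaccurate only when its own splits contain models which are different and about equally good. For a curved loss, combining those models gains more than the inaccuracy costs. This gives an optimal blind certifier for every $m$, $t$, $M$ and $\delta\le1/16$.

\section{WARM UP}

This section explains the rates informally and is not used in the proofs. Suppose that all $M$ runs return the same hypothesis. It is tempting to conclude that the learner ignores its data, and to use the whole sample as a test set.

Consider, however, a learner that samples a Gibbs posterior, with weight $e^{-a\ell}$ per example, by a race of exponential clocks with a frozen seed. Its output overfits by about $a$. With probability larger than $\delta$, the winner leads the race by a margin of order $\lgd$ on the logarithmic scale. Blindly removing $t$ examples moves this margin by about $a\sqrt t$, and the most extreme of $M$ removals moves it by $a\sqrt{t\log M}$. Overfitting of order $\lgd/\sqrt{t\log M}$ can therefore go unnoticed.

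Now remove examples that the winner finds \emph{easy}. Their effects add up, the margin falls by as much as $at$, and a rival appears. By \eqref{eq:curved}, a different hypothesis of similar risk yields a better predictor.

An arbitrary learner is less obliging. It may hide the difficulty of examples by memorising them, or return something useless when the sample is tampered with. The first obstacle produces the limit $tM$. We overcome the second by also tampering in the opposite direction.

\section{MAIN RESULTS}

Throughout, $\delta\le1/16$ and $\lgm:=\log(m/\delta)$. Define
\[
N_{\rm b}:=\min\Big\{m,\ t+\frac{t\min(t,\log M)}{\lgd}\Big\},
\qquad
N_{\rm g}:=\min\{m,\ tM,\ t^2\}.
\]

\begin{theorem}[Blind retraining]\label{th:blind}
(i) For every $\alpha$-curved loss there is a valid blind $M$-run certifier with price at most $C_\alpha\sqrt{\lgd/N_{\rm b}}$.

(ii) For the squared loss on a sufficiently large finite input space, every valid blind $M$-run certifier has price at least $c\min\{1,\sqrt{\lgd/N_{\rm b}}\}$.
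\end{theorem}

\begin{theorem}[Guided retraining]\label{th:guided}
(i) For every $\alpha$-curved loss there is a valid $M$-run certifier with price at most $C_\alpha\,\lgm^4/\sqrt{N_{\rm g}}$.

(ii) For the squared loss on a sufficiently large finite input space, every valid $M$-run certifier has price at least $c/\sqrt{N_{\rm g}}$.
\end{theorem}

\begin{corollary}
Take the squared loss, $\delta=1/16$ and $t=\lceil\sqrt m\rceil$. Then $\lceil\sqrt m\rceil$ guided runs achieve price $O(m^{-1/2}\log^4m)$. For large $m$, a blind certifier with this price needs $\exp(c\sqrt m/\log^8m)$ runs.
\end{corollary}

\subsection{TURNING DISAGREEMENT INTO GAIN}\label{sec:gain}

Both certifiers end with a Gibbs version of the star and midpoint estimators \citep{audibert,bousquet}. For hypotheses $w,w'$ with excess loss $e=\ell_{w'}-\ell_w$, let
\[
q(w,w'):=\risk(w)-\risk(w')+\alpha\|e\|^2 .
\]
This is large when $w'$ differs from $w$ without being much worse. For a distribution $\nu$ on $\mathcal W$, define the free energies
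\[
G_\beta(w,\nu):=\frac1\beta\log\E_{W'\sim\nu}e^{\beta q(w,W')},
\qquad
\Gamma_\beta(\nu):=\E_{W\sim\nu}G_\beta(W,\nu).
\]
By Jensen's inequality both are nondecreasing in $\beta$, and $\Gamma_\beta\ge0$.

Let $H$ be a validation set of $s$ examples, with empirical mean $\Eh$. Put
\[
\omega:=\frac{\alpha s}8,\qquad
\widehat q(w,w'):=\Eh\big[-e+\tfrac32\alpha e^2\big],\qquad
\widehat G(w):=\frac1\omega\log\E_{W'\sim\nu}e^{\omega\widehat q(w,W')}.
\]
Let $\rho_w$ be the law of $w\oplus W'$ when $W'$ is drawn from the posterior proportional to $e^{\omega\widehat q(w,\cdot)}d\nu$.

\begin{proposition}\label{prop:gain}
If $(w,\nu)$ is independent of $H$, then $\E e^{\omega(G_\omega(w,\nu)-\widehat G(w))}\le1$. If the loss is also $\alpha$-curved, then $\E e^{\omega(\widehat G(w)-2\risk(w)+2\risk(\rho_w))}\le1$.
\end{proposition}
The proof is in Appendix~\ref{app:gain}.

\subsection{BLIND RETRAINING}\label{sec:blind}

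A \emph{partial sample} is a sequence of length $n$ with some entries erased. We write $i\in T$ if entry $i$ of $T$ is present, and $T-i$ for the result of erasing it. Let $w(\cdot)$ be any map from partial samples to $\mathcal W$. Fix $\eta\in(0,\frac18]$, and put $\tau=\eta n$ and $p=1-(1-\eta)(1-2\eta)$.

Obtain $T$ from $S=Z_{1:n}$ by erasing entries independently with probability $p$, and let $\pi_S$ be the law of $w(T)$ given $S$. The error of complete cross-validation is
\[
g(S):=\E\Big[\frac1{pn}\sum_{i\notin T}\big(\ell(w(T),Z_i)-\risk(w(T))\big)\ \Big|\ S\Big].
\]

\begin{theorem}[Cross-validation without stability]\label{th:cv}
Take any loss in $[0,1]$, any map $w(\cdot)$ and any $\alpha>0$. Let $0<|\kappa|\le\frac14$ and $\beta=54\kappa^2\tau/\alpha$. Then
\[
\log\E_{S\sim\D^n}\exp\Big(\frac{\kappa\tau}6\,g(S)-\frac{4\kappa^2\tau}\alpha\,\Gamma_\beta(\pi_S)\Big)\le1+\frac{\kappa^2\tau^2}{3n}.
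\]
\end{theorem}

The free energy $\Gamma_\beta(\pi_S)$ can be estimated from $e^{O(\beta)}$ random splits. This is where $\log M$ enters.

\paragraph{The certifier.}
If $\min(t,\log M)\le\lgd$, use the test set bound. Otherwise set aside $H$ with $s=\lfloor t/2\rfloor$, and apply the construction above to the other $n=m-s$ examples, with $\tau=t/16$. Let $w(T)$ be the output of $\A$ on the first $m-t$ entries of $T$, or a fixed hypothesis if there are fewer.

Draw $M$ independent splits. Let $\widehat\pi$ be the empirical law of their hypotheses, and $\CV$ the average of their held-out errors, an empty average being $0$. Use Section~\ref{sec:gain} with $\nu=\widehat\pi$, and put $\overline G=\E_{W\sim\widehat\pi}\widehat G(W)$. Output
\begin{equation}\label{eq:blind}
\rho=\E_{W\sim\widehat\pi}\,\rho_W,\qquad
B=\CV-\frac{\overline G}4+C_\alpha\frac{\lgd}\lambda,\qquad
\lambda:=c_\alpha\min\big\{\sqrt{m\,\lgd},\ t,\ \sqrt{t\log M}\big\}.
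\end{equation}

\subsection{GUIDED RETRAINING}\label{sec:guided}

Let $K$ be the largest power of two not exceeding $\min\{(M-1)/2,\ t/3,\ m/t\}$. If there is none, the test set bound already gives Theorem~\ref{th:guided}(i). Put $b=\lfloor t/(3K)\rfloor$ and $s=Kb$, so that $t/6\le s\le t/3$ and $Ks\ge cN_{\rm g}$. For a large constant $C_1$, let
\[
\theta=\sqrt{b/(C_1\lgm)},\qquad \zeta=\alpha/(C_1\lgm),\qquad \chi(y)=\max(-1,\min(1,y)).
\]
A \emph{block} consists of $b$ examples, and its loss is their average loss. Set aside $H$, of size $s$, and a \emph{reserve} of $K$ blocks. Call the other $m-2s$ examples $X_0$. Among their positions, mark $K$ disjoint folds of $K$ blocks each, which is possible because $(K+2)s\le m$. For a sample $x$ of this shape, let $w_f(x)$ be the output of $\A$ on the first $m-t$ examples outside fold $f$.

Starting from $X_0$, we run a \emph{hardening} chain $X^+_k$ and a \emph{softening} chain $X^-_k$. Round $k=1,\dots,K$ of chain $\pm$ is as follows.
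\begin{enumerate}
\item Draw a fold $f$ uniformly and train $W_k^\pm=w_f(X^\pm_{k-1})$.
\item Draw a block $z$ of fold $f$ uniformly, and let $z'$ be the $k$th reserve block.
\item Replace $z$ by $z'$ with probability $\frac12\big(1\pm\chi(\theta[\ell(W_k^\pm,z')-\ell(W_k^\pm,z)])\big)$. The result is $X_k^\pm$.
\end{enumerate}
We also train $W_0=w_{f_0}(X_0)$ for an independent uniform fold $f_0$. This makes $2K+1\le M$ runs.

\paragraph{The certifier.}
In the hardening chain, let $f_k$ be the fold of round $k$, let $\widehat r_k$ be the mean loss of $W_k^+$ on that fold of $X_k^+$, and let $e_k=\ell_{W_k^+}-\ell_{W_0}$. Call the round \emph{regular} if the loss of $W_k^+$ on every block of that fold is within $1/(4\theta)$ of $\Eh\ell_{W_k^+}$. For each $j\in\{1,2,4,\dots,K\}$ whose first $j$ rounds are regular, put
\[
B_j=\frac1j\sum_{k\le j}\big(\widehat r_k-\Eh e_k+\zeta\,\Eh e_k^2\big)+C\,\lgm\Big(\frac1{j\theta}+\frac1{\zeta s}\Big).
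\]
Also put $B_{1/2}=\Eh\ell_{W_0}+1/\theta$. Use Section~\ref{sec:gain} with $\nu$ uniform on the $2K+1$ hypotheses, and output
\begin{equation}\label{eq:guided}
\rho=\rho_{W_0},\qquad
B=\min\Big\{1,\ \min_jB_j-\frac{\widehat G(W_0)}2+\frac{C\,\lgm}{\alpha s}\Big\}.
\end{equation}

\section{PROOFS}

We use the Donsker--Varadhan inequality $P_1F\le\KL(P_1,P_0)+\log P_0e^F$ repeatedly. In particular,
\begin{equation}\label{eq:dv}
P_1F\le\KL(P_1,P_0)+2P_0F\qquad\text{when }0\le F\le1.
\end{equation}

\subsection{CROSS-VALIDATION WITHOUT STABILITY}

The argument is a discrete analogue of the Gaussian change of variables of \citet{ramer}. We erase examples at rates that depend on their difficulty. If the difficulties can be recovered from what remains, an entropy count bounds $g$. If they cannot, two conflicting reconstructions provide two different models of equal average risk, so $\Gamma_\beta$ is large.

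\begin{proof}[Proof of Theorem~\ref{th:cv}]
Let $S$ have any law $Q$ with $\KL(Q,\D^n)<\infty$, and put $\epsilon=(1+\KL(Q,\D^n))/\tau$. Risks and norms still refer to $\D$. By the Gibbs variational principle it suffices to prove
\begin{equation}\label{eq:goal}
\kappa\,\E g(S)\le6\epsilon+2\eta\kappa^2+\frac{24\kappa^2}\alpha\E\Gamma_\beta(\pi_S).
\end{equation}

\emph{Step 1: three stages of erasure.}
Let $\psi_T=\ell_{w(T)}-\risk(w(T))$. For a partial sample $X$, let $\phi_X(z)$ and $v_X(z)$ be the mean and variance of $\psi_T(z)$ when $T$ is obtained from $X$ by independent erasures at rate $2\eta$. For $i\in X$, define
\[
d_i(X)=\phi_{X-i}(Z_i),\qquad a_i(X)=1+\kappa d_i(X)\in[\tfrac34,\tfrac54].
\]
Generate $S\supseteq X\supseteq Y\supseteq T$ by conditionally independent erasures. In the three stages, a remaining entry $i$ is erased with probability
\[
\eta,\qquad \eta a_i(X),\qquad r_i(X):=\frac{2\eta-\eta a_i(X)}{1-\eta a_i(X)}.
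\]
The last two stages together erase at rate exactly $2\eta$, so $w(T)\sim\pi_S$ given $S$.

Draw $X'$ from the conditional law of $X$ given $Y$, independently of everything else. Obtain $T'$ from $Y$ using the rates $r_i(X')$. Then $T'$ is a subsample of $S$, and it has the same unconditional law as $T$. Put
\[
\gamma_Y=\E[\psi_T\mid Y]=\E[\psi_{T'}\mid S,X,Y],
\]
choosing a version that is $\D$-centred and bounded by $1$ for every $Y$.

Draw $W''\sim\pi_S$ independently given $S$, and let $U=\E\|\ell_{w(T')}-\ell_{W''}\|^2$. With $\Phi_S=\E[\psi_T\mid S]$, we have $U\ge\E\|\psi_{T'}-\Phi_S\|^2+\E\|\psi_T-\Phi_S\|^2$. Conditional Jensen then gives, for a fresh $Z\sim\D$,
\begin{equation}\label{eq:U}
\E v_X(Z)\le U,\qquad \E\|\phi_X-\gamma_Y\|^2\le2U.
\end{equation}

\emph{Step 2: a sample point is nearly fresh.}
Let $P_0$ be the law of $(X,Y,Z)$. Let $P_1$ be the law of $(X-i,\,Y-i,\,Z_i)$, where $i$ is uniform and we condition on $i\in X$. Thus
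\[
\E\sum_{i\in X}F(X-i,Y-i,Z_i)=(1-\eta)n\,P_1F,
\qquad P_1[\phi_X(Z)]=\E g(S).
\]

We first compare the laws of $(X,Z)$. The first erasure of entry $i$ is independent of $S$ and of the other first-stage erasures, so $P_1F(X,Z)=\tau^{-1}\E\sum_{i\notin X}F(X,Z_i)$. Let $J\sim\operatorname{Bin}(n,\eta)$ count the entries erased from $X$. By the chain rule and convexity, the divergence between the two laws is at most
\[
\E\Big[\frac J\tau\log\frac J\tau\Big]+\frac1\tau\E\sum_{i\notin X}\KL\big(\operatorname{law}(Z_i\mid X),\D\big)
\le\frac{\operatorname{Var}J}{\tau^2}+\frac{\KL(Q,\D^n)}\tau\le\epsilon.
\]
Here we used superadditivity of divergence from a product measure. By \eqref{eq:dv} and \eqref{eq:U}, $P_1[v_X(Z)]\le\epsilon+2U$.

Next we compare the conditional laws of $Y$. From $\kl(x\|y)\le(x-y)^2/(y(1-y))$,
\[
\kl\big(\eta a_j(X)\,\|\,\eta a_j(X-i)\big)\le2\eta\kappa^2\big(\phi_{X-j}(Z_j)-\phi_{X-j-i}(Z_j)\big)^2 .
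\]
When $X$ is erased at rate $2\eta$, the covariance of $\psi_T(z)$ with the indicator of erasing $i$ is $2\eta(\phi_{X-i}(z)-\phi_X(z))$. Bessel's inequality therefore gives the bagging estimate of \citet{soloff},
\[
\sum_{i\in X}\big(\phi_{X-i}(z)-\phi_X(z)\big)^2\le v_X(z)/(2\eta).
\]
Apply this to $X-j$ and sum over $j\in X$. By convexity, the conditional laws of $Y$ contribute at most $\kappa^2P_1[v_X(Z)]$ to the divergence. Hence
\begin{equation}\label{eq:palm}
\KL(P_1,P_0)\le2\epsilon+2\kappa^2U.
\end{equation}

\emph{Step 3: the entropy count.}
Consider the reference law in which $S\sim\D^n$ and the first two stages both erase at rate $\eta$. Under it, $\prod_{i\in X\setminus Y}(1+\kappa\gamma_Y(Z_i))$ has mean one. Donsker--Varadhan gives
\[
\E\sum_{i\in X}\eta a_i\log\big(1+\kappa\gamma_{Y-i}(Z_i)\big)\le\KL(Q,\D^n)+\E\sum_{i\in X}\kl(\eta a_i\|\eta).
\]
On the left we used that, given $X$, the erasure of $i$ is independent of $Y-i$. From $\log(1+x)\le x$ we get $\kl(\eta a_i\|\eta)\le\eta a_i\log a_i-\eta\kappa d_i+\eta^2\kappa^2/(1-\eta)$. Substituting and dividing by $(1-\eta)\tau$,
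\[
\kappa\,\E g(S)\le2\epsilon+2\eta\kappa^2+P_1F,
\]
where $F=a\log(a/a')$, $a=1+\kappa\phi_X(Z)$ and $a'=1+\kappa\gamma_Y(Z)$.

We have $|F|\le\frac53|a-a'|\le1$ and $F\le(a-a')+\frac43(a-a')^2$, so $e^F\le1+(a-a')+5(a-a')^2$. Both $\phi_X$ and $\gamma_Y$ are centred, so $P_0(a-a')=0$. By \eqref{eq:U} and \eqref{eq:palm}, $P_1F\le2\epsilon+12\kappa^2U$. Therefore
\begin{equation}\label{eq:count}
\kappa\,\E g(S)\le4\epsilon+2\eta\kappa^2+12\kappa^2U.
\end{equation}

\emph{Step 4: bounding $U$ by the free energy.}
Let $\pi'_S$ be the law of $w(T')$ given $S$. The rate $r_j$ lies in $[\frac34\eta,\frac14]$ and is $\frac{12}{11}\eta$-Lipschitz in $a_j$. Joint convexity and data processing give
\[
\E\KL(\pi_S',\pi_S)\le\E\sum_{j\in Y}\kl\big(r_j(X')\|r_j(X)\big)\le3\eta\kappa^2\,\E\sum_{j\in Y}\big(d_j(X)-d_j(X')\big)^2 .
\]
Given $Y$, the samples $X$ and $X'$ are i.i.d., and $\gamma_{Y-j}(Z_j)$ is constant for $j\in Y$. The last expectation is thus at most
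\[
2\E\sum_{j\in Y}\big(d_j(X)-\gamma_{Y-j}(Z_j)\big)^2\le2n\,P_1\big[(\phi_X(Z)-\gamma_Y(Z))^2\big]\le n(16\epsilon+9U).
\]
The final inequality applies \eqref{eq:dv} to a quarter of the square, followed by \eqref{eq:U} and \eqref{eq:palm}.

Since $w(T')$ and $W''$ have the same unconditional law, $\E q(W'',w(T'))=\alpha U$. By Donsker--Varadhan and the choice of $\beta$,
\[
\E\Gamma_\beta(\pi_S)\ge\alpha U-\frac{\kappa^2\tau}\beta(48\epsilon+27U)\ge\frac\alpha2U-\alpha\epsilon.
\]
Inserting this in \eqref{eq:count} proves \eqref{eq:goal}.
\end{proof}

Theorem~\ref{th:blind}(i) follows by replacing all splits with $M$ random ones. This step is in Appendix~\ref{app:blind}.

\subsection{THE GUIDED CERTIFIER}

Let $P$ be the law of $X_0$. For a fresh block $z'$, define
\[
u_f(x)=\frac1K\sum_{z\text{ in fold }f\text{ of }x}\E_{z'}\,\chi\big(\theta[\ell(w_f(x),z')-\ell(w_f(x),z)]\big),
\qquad \bar u=\frac1K\sum_fu_f .
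\]
The next result says that hardening and softening are almost time reversals of each other. It uses skew detailed balance \citep{turitsyn} and weights of the kind found in annealed importance sampling \citep{neal}.

\begin{proposition}\label{prop:chain}
(a) For each $j\le K$, $\ \E\exp\sum_{k\le j}u_{f_k}(X_k^+)\le1$.

(b) There are decreasing events $E_k^\pm$, determined by the first $k$ rounds and auxiliary coins, such that $(X_0,X_k^+)$ restricted to $E_k^+$ has the same law as $(X_k^-,X_0)$ restricted to $E_k^-$. Moreover,
\[
\Pr(X_k^+\in\cdot\,,\,E_k^+)\le P(\cdot),\qquad \Pr(E_k^+)\ge1-k\,P|\bar u|.
\]
\end{proposition}

\begin{proof}
Given the fold $f$, the transition kernel is $R^f_\pm(x,\cdot)+\frac12(1\mp u_f(x))\delta_x$. Here $R^f_\pm$ describes a replacement and has mass $\frac12(1\pm u_f(x))$. A replacement does not change $w_f$, the blocks $z$ and $z'$ are exchangeable under $P$, and $\chi$ is odd. Hence
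\begin{equation}\label{eq:skew}
P(dx)\,R^f_+(x,dx')=P(dx')\,R^f_-(x',dx).
\end{equation}
It follows that a hardening round on fold $f$ maps $P$ to the measure with density $1-u_f$. Since $e^u(1-u)\le1$, induction shows that the law of $X_j^+$, weighted by $\exp\sum_{k\le j}u_{f_k}(X_k^+)$, is dominated by $P$. This proves (a).

Let $R_\pm$ be the average of $R_\pm^f$ over $f$. For the analysis only, after a round without replacement at $x$, let the chain survive with probability $(1-|\bar u(x)|)/(1\mp\bar u(x))$. Let $E_k^\pm$ be survival for $k$ rounds. The surviving kernels are $R_\pm+\frac12(1-|\bar u(x)|)\delta_x$, and by \eqref{eq:skew} they are adjoint with respect to $P$. So are their $k$th powers, which is the equality of laws. Taking a marginal gives the domination. Finally, the probability of dying at $x$ is at most $|\bar u(x)|$, and the domination bounds its average in each round by $P|\bar u|$.
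\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:guided}(i)]
Define
\[
\Delta=\max_{1\le k\le K}\E\big[\|e_k\|^2\one_{E^+_{k-1}}\big],\qquad \sigma^2=\frac1{Ks}+\frac\Delta s .
\]
By Hoeffding's inequality, the loss of a hypothesis on an independent block, or on $H$, is within $1/(8\theta)$ of its risk except with probability $\epsilon_0=2e^{-C_1\lgm/32}$. We have $\sigma\ge m^{-1/2}$ and $\theta\sigma\ge1/(K\sqrt{C_1\lgm})$. For $C_1$ large, therefore, $(K+1)\epsilon_0\le\min\{\theta\sigma,\ \sigma/2,\ \delta/(10m)\}$.

\emph{Step 1: disagreement is a gain.}
Let $q^\star\ge0$ be the maximum of $q(W_0,W)$ over all $2K+1$ hypotheses. The folds defining $W_0$ and $W_k^\pm$ are independent of the first $k-1$ rounds. By Proposition~\ref{prop:chain}(b), $(W_0,W_k^+)$ on $E_{k-1}^+$ has the law of $(W_k^-,W_0)$ on $E_{k-1}^-$. The risk differences therefore cancel in
\[
\E\big[q(W_0,W_k^+)\one_{E^+_{k-1}}\big]+\E\big[q(W_0,W_k^-)\one_{E^-_{k-1}}\big]=2\alpha\,\E\big[\|e_k\|^2\one_{E^+_{k-1}}\big].
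\]
Each term on the left is at most $\E q^\star$, so
\begin{equation}\label{eq:qstar}
\E q^\star\ge\alpha\Delta.
\end{equation}

\emph{Step 2: the chain rarely dies.}
Let $\xi_f(x)$ be the mean loss of $w_f(x)$ on fold $f$ minus its risk, and let $\bar\xi=K^{-1}\sum_f\xi_f$. Then $P\xi_f^2\le1/s$. We bound the covariances in the manner of \citet{kale}. Write $\E_f$ for integration over fold $f$. Since $\E_f\xi_f=0$, for $f\ne f'$ we have
\[
P[\xi_f\xi_{f'}]=P\big[(\xi_f-\E_{f'}\xi_f)(\xi_{f'}-\E_f\xi_{f'})\big].
\]
The first factor is a centred average, over fold $f$, of the independent function $\ell_{w_f}-\E_{f'}\ell_{w_f}$. Its second moment is at most
\[
s^{-1}P\|\ell_{w_f}-\E_{f'}\ell_{w_f}\|^2\le s^{-1}P\|\ell_{w_f}-\ell_{w_{f'}}\|^2,
\]
because $w_{f'}$ does not depend on fold $f'$. The same bound holds for the second factor. Thus $P\bar\xi^{\,2}\le1/(Ks)+\E\|e_1\|^2/s\le\sigma^2$.

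Without the clipping by $\chi$, we would have $u_f=-\theta\xi_f$. Under $P$, clipping occurs with probability at most $2\epsilon_0$, and it changes a term by at most $\theta$. Hence $P|\bar u|\le2\theta\sigma$.

\emph{Step 3: validity.}
All the hypotheses are independent of $H$. By Hoeffding's and Bernstein's inequalities, Propositions~\ref{prop:gain} and~\ref{prop:chain}(a), and a union bound, there is an event $\Omega$ of probability at least $1-\delta/m$ on which the following hold for all $j,k\le K$:
\begin{gather*}
|\Eh\ell_W-\risk(W)|\le\frac1{8\theta}\quad\text{for }W\in\{W_0,W_k^+\},
\qquad \sum_{i\le j}u_{f_i}(X_i^+)\le C\,\lgm,\\
\big|\Eh e_k-\risk(W_k^+)+\risk(W_0)\big|\le\zeta\,\Eh e_k^2+\frac{C\,\lgm}{\zeta s},
\qquad \Eh e_k^2\le2\|e_k\|^2+\frac{C\,\lgm}s,\\
\risk(\rho)\le\risk(W_0)-\frac{\widehat G(W_0)}2+\frac{C\,\lgm}{\alpha s},
\qquad \widehat G(W_0)\ge q^\star-\frac{C\,\lgm}{\alpha s}.
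\end{gather*}
The last inequality uses $G_\omega(W_0,\nu)\ge q^\star-\log(2K+1)/\omega$.

On $\Omega$, the fold of a regular round has all its block losses within $1/(2\theta)$ of $\risk(W_k^+)$. Clipping then requires an atypical fresh block, so $u_{f_k}(X_k^+)\ge\theta(\risk(W_k^+)-\widehat r_k-\epsilon_0)$. Summing over $k\le j$ and using the first two lines gives $\risk(W_0)\le B_j$ whenever $B_j$ is defined. The third line then gives $\risk(\rho)\le B$.

\emph{Step 4: price.}
Call $j\in\{1,2,4,\dots,K\}$ \emph{good} if all of the following hold:
\begin{itemize}
\item $E_j^+$ occurs;
\item in each round $k\le j$, the $K$ blocks of the fold and the reserve block have losses within $1/(8\theta)$ of $\risk(W_k^+)$;
\item $\sum_{k\le j}\xi_{f_k}(X^+_{k-1})\le2/\theta$.
\end{itemize}
The first condition fails with probability at most $2j\theta\sigma$. By the domination in Proposition~\ref{prop:chain}(b), the first holds and the second fails with probability at most $j(K+1)\epsilon_0\le j\theta\sigma$. On $E_j^+$, the sum in the third condition equals
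\[
\sum_{k\le j}\one_{E^+_{k-1}}\bar\xi(X^+_{k-1})+\sum_{k\le j}\one_{E^+_{k-1}}(\xi_{f_k}-\bar\xi)(X^+_{k-1}).
\]
By domination, the first sum has mean absolute value at most $j\sigma$, and the second is a martingale with variance at most $j/s$. They exceed $1/\theta$ with probabilities at most $j\theta\sigma$ and $j\theta^2/s\le j\theta\sigma$. Altogether, $\Pr(j\text{ is not good})\le5j\theta\sigma$.

Let $j^\star$ be the largest good $j$, or $\frac12$ if there is none. If $j^\star=j/2$, then $j$ is not good. Summing over dyadic $j\le K$,
\[
\E\frac1{j^\star\theta}\le\frac1{K\theta}+\sum_j\frac2{j\theta}\cdot5j\theta\sigma\le C\,\lgm\,\sigma .
\]
On $\Omega$, the rounds up to a good $j$ are regular and satisfy $\widehat r_k-\risk(W_k^+)\le\xi_{f_k}(X_{k-1}^+)+1/(K\theta)$. Using $B_{j^\star}$ in \eqref{eq:guided}, we obtain on $\Omega$
\[
B\le\risk(W_0)-\frac{q^\star}2+4\zeta\sum_j\frac1j\sum_{k\le j}\|e_k\|^2\one_{E^+_{k-1}}+C\,\lgm\Big(\frac1{j^\star\theta}+\frac1{\zeta s}\Big).
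\]
The right side is always at least $-1$, so the complement of $\Omega$ adds at most $2/m$ in expectation. By \eqref{eq:qstar} and the choice of $\zeta$,
\[
\E\max(B,\risk(\rho))-\bench\le-\frac{\alpha\Delta}4+C\,\lgm^2\Big(\frac1{\sqrt{Ks}}+\sqrt{\frac\Delta s}+\frac1{\alpha s}\Big).
\]
Maximising over $\Delta$ and using $K\le s$ bounds this by $C\,\lgm^4/(\alpha\sqrt{Ks})$.
\end{proof}

\subsection{LOWER BOUNDS}

\begin{proof}[Proof of Theorems~\ref{th:blind}(ii) and~\ref{th:guided}(ii)]
Validity and price concern every instance, so we may average over random instances. Let inputs be uniform on a finite set, with labels given by a uniformly random sign function $y$. Terms $o(1)$ vanish as this set grows, uniformly over certifiers. The sample inputs are distinct with probability $1-o(1)$, and we assume that they are.

For $0<a\le\frac14$, put $\mu_0=\frac12$, $\mu_1=\frac12+a$ and $r_i=(1-\mu_i^2)/4$, so that $r_0-r_1\ge a/4$. Let $P_i$ be the law of a sign function $\xi$ with independent values of mean $\mu_i$, and write $h_\xi=\mu_1y\xi$. All our learners return $0$ on fewer than $m-t$ distinct inputs. We call the other runs \emph{large}.

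Suppose the certifier sees at most $S$ and $h_\xi$, and that off the sample $\xi$ has independent values of mean $\mu_i$, independent of everything else. Off the sample, $h_\xi/\mu_1$ is then a uniform sign function for either value of $i$. Given it, the unseen labels are independent with variance $1-\mu_i^2$. By Hoeffding's inequality,
\begin{equation}\label{eq:floor}
\risk(\rho)\ge r_i-o(1)\quad\text{with probability }1-o(1).
\end{equation}
Each construction below has an \emph{honest} world, in which $\xi\sim P_1$ and the average benchmark is $r_1+o(1)$. We will show that in this world
\begin{equation}\label{eq:half}
\Pr(B\le r_0-a/8)\le\delta^{1/4}+o(1)\le\tfrac12+o(1).
\end{equation}
Together with \eqref{eq:floor}, this makes the price at least $a/16-o(1)$.

\emph{A learner that hides difficulty.}
On a large run, return $h_\xi$ with its values on the training inputs replaced by $0$. Even a guided certifier observes $\xi$ on at most $N=\min(m,tM)$ sample points, and nothing else that it sees depends on the law of $\xi$. The likelihood ratio of its view under $P_1$ against $P_0$ therefore has second moment at most $(1+\frac43a^2)^N$. For $a=c\min\{1,\sqrt{\lgd/N}\}$ this is at most $\delta^{-1/2}$.

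Under $P_0$, validity and \eqref{eq:floor} give $\Pr(B\le r_0-a/8)\le\delta+o(1)$. Cauchy--Schwarz now yields \eqref{eq:half}. This accounts for the terms $m$ and $tM$.

\emph{A Gibbs sampler with a frozen seed.}
In the honest world, every large run now returns the same $h_\xi$. In the \emph{overfitting} world, draw independent exponential variables $V_\xi$ with rates $P_0(\xi)$. On a large training set $T$, return the $h_\xi$ that minimises
\[
V_\xi/\Lambda_T(\xi),\qquad \Lambda_T(\xi):=\prod_{x\in T}\frac{1+\mu_1\xi(x)}{1+\mu_0\xi(x)}.
\]
Condition on $y$, $S$ and the randomness of a blind certifier. This fixes its large training sets $T_k$, and we may assume there is at least one. Let $J_k=S\setminus T_k$, so that $|J_k|\le t$. Let $\widetilde P=\Lambda_SP_0$, which has mean $\mu_1$ on the sample and $\mu_0$ elsewhere.

We compare exponential clocks as in the Poisson matching lemma \citep{li}. A given $\xi$ wins every run with probability
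\begin{equation}\label{eq:race}
\frac{P_0(\xi)}{\sum_{\xi'}P_0(\xi')\max_k\Lambda_{T_k}(\xi')/\Lambda_{T_k}(\xi)}
=\frac{\widetilde P(\xi)}{\E_{\xi'\sim\widetilde P}\max_k\Lambda_{J_k}(\xi)/\Lambda_{J_k}(\xi')}
\ge\frac{\widetilde P(\xi)}{A\max_k\Lambda_{J_k}(\xi)},
\end{equation}
where $A$ is any upper bound on both $\widetilde P[\max_k\Lambda_{J_k}]$ and $\widetilde P[\max_k\Lambda_{J_k}^{-1}]$.

The logarithm of each factor of $\Lambda_{J_k}$ lies in $[-4a,4a]$ and has $\widetilde P$-mean in $[0,2a^2]$. By Hoeffding's lemma, $\widetilde P\Lambda_{J_k}^{\pm v}\le e^{10v^2ta^2}$ for $v\ge1$. Bound the maximum by the $\ell^v$ norm, with $v=1+\sqrt{\log M/(ta^2)}$. We may then take
\[
\log A=\min\big\{4ta,\ \ 10ta^2+11a\sqrt{t\log M}\big\}.
\]
With $N'=t+t\min(t,\log M)/\lgd$ and $a=c\min\{1,\sqrt{\lgd/N'}\}$, we have $A\le\delta^{-1/4}$.

Consider the hybrid experiment in which $\xi\sim\widetilde P$ and all large runs return $h_\xi$. Let $p_\star$ be its probability of the event $B<\risk(\rho)$. By \eqref{eq:race} and Cauchy--Schwarz, this event has probability at least $p_\star^2/A^2$ in the overfitting world. Validity forces $p_\star\le\delta^{1/4}+o(1)$. The view in the hybrid has the same law as in the honest world, while \eqref{eq:floor} holds in the hybrid with $i=0$. This proves \eqref{eq:half} and completes Theorem~\ref{th:blind}(ii).

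For a guided certifier, let $T_k$ range over \emph{all} large subsets of $S$. The argument is unchanged with $\log A=4ta$ and $a=c\min\{1,\lgd/t\}$. This accounts for the term $t^2$ in Theorem~\ref{th:guided}(ii).
\end{proof}

\section{ASIDE: LOSSES WITHOUT CURVATURE}

Curvature enters the upper bounds only through the second half of Proposition~\ref{prop:gain}. For any bounded loss, including the misclassification loss, $\alpha\in(0,\frac12]$ may be treated as a free parameter. Then $\min_jB_j$ is still a valid certificate for the single trained model $W_0$. Likewise, \eqref{eq:mc} below and the first half of Proposition~\ref{prop:gain} show that with probability $1-\delta$,
\[
|\CV-\risk(\widehat\pi)|\le\frac{24\lambda}{\alpha\tau}\,\overline G+C_\alpha\frac{\lgd}\lambda .
\]
This is a fully empirical confidence interval for Monte Carlo cross-validation. Without curvature, disagreement widens these certificates and is not repaid, so we claim no worst-case improvement. The lower bounds do hold for misclassification, with $h_\xi=y\xi$, $r_i=(1-\mu_i)/2$ and a constant label in place of $0$.

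\section{SUMMARY}

Theorems~\ref{th:blind} and~\ref{th:guided} give the exchange rate between training runs and test examples. Retraining on sets fixed in advance multiplies the value of the withheld data by $\log M$. Retraining guided by example difficulty multiplies it by about $M$. Both stop at the equivalent of $\min\{m,t^2\}$ test examples.

These are worst-case rates. We have not optimised constants or run experiments, and the guided bounds differ by a power of $\log(m/\delta)$. Our hard learners are useless on fewer than $m-t$ examples, so assumptions on the rest of the learning curve may permit cheaper certificates.

\begin{thebibliography}{99}\small
\bibitem[Audibert(2007)]{audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NeurIPS}, 2007.
\bibitem[Austern and Zhou(2020)]{austern} M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.
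\bibitem[Bayle et~al.(2020)]{bayle} P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
\bibitem[Biggs and Guedj(2023)]{biggs} F. Biggs and B. Guedj. Tighter PAC-Bayes generalisation bounds by leveraging example difficulty. \emph{AISTATS}, 2023.
\bibitem[Blum et~al.(1999)]{blum} A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. \emph{COLT}, 1999.
\bibitem[Bousquet and Zhivotovskiy(2021)]{bousquet} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 2021.
\bibitem[Foong et~al.(2021)]{foong} A. Foong, W. Bruinsma, D. Burt and R. Turner. How tight can PAC-Bayes be in the small data regime? \emph{NeurIPS}, 2021.
\bibitem[Kale et~al.(2011)]{kale} S. Kale, R. Kumar and S. Vassilvitskii. Cross-validation and mean-square stability. \emph{Innovations in Computer Science}, 2011.
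\bibitem[Kim and Barber(2023)]{kim} B. Kim and R.~F. Barber. Black-box tests for algorithmic stability. \emph{Information and Inference}, 2023.
\bibitem[Langford(2005)]{langford} J. Langford. Tutorial on practical prediction theory for classification. \emph{JMLR}, 2005.
\bibitem[Li and Anantharam(2021)]{li} C.~T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory}, 2021.
\bibitem[McAllester(1999)]{mcallester} D. McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.
\bibitem[Mhammedi et~al.(2019)]{mhammedi} Z. Mhammedi, P. Gr\"unwald and B. Guedj. PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}, 2019.
\bibitem[Nachum et~al.(2025)]{nachum} I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
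\bibitem[Neal(2001)]{neal} R. Neal. Annealed importance sampling. \emph{Statistics and Computing}, 2001.
\bibitem[Ramer(1974)]{ramer} R. Ramer. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 1974.
\bibitem[Soloff et~al.(2024)]{soloff} J. Soloff, R.~F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{JMLR}, 2024.
\bibitem[Thiemann et~al.(2017)]{thiemann} N. Thiemann, C. Igel, O. Wintenberger and Y. Seldin. A strongly quasiconvex PAC-Bayesian bound. \emph{ALT}, 2017.
\bibitem[Turitsyn et~al.(2011)]{turitsyn} K. Turitsyn, M. Chertkov and M. Vucelja. Irreversible Monte Carlo algorithms for efficient sampling. \emph{Physica D}, 2011.
\bibitem[Wu et~al.(2024)]{wu} Y.-S. Wu, Y. Zhang, B.-E. Ch\'erief-Abdellatif and Y. Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. \emph{NeurIPS}, 2024.
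\end{thebibliography}

\appendix
\section{ADDITIONAL PROOFS}

\subsection{PROOF OF PROPOSITION \ref{prop:gain}}\label{app:gain}

Fix $w,w'$ and let $F=-e+\frac32\alpha e^2$. Then $|F|\le2|e|$, and the mean of $F$ is $q+\frac\alpha2\|e\|^2$. From $\exp(x)\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\Big(\pm\omega\big(\widehat q-q-\tfrac\alpha2\|e\|^2\big)\Big)\le\exp\big(4\omega^2\|e\|^2/s\big)=\exp\big(\omega\tfrac\alpha2\|e\|^2\big).
\]
With the minus sign this reads $\E\exp(\omega(q-\widehat q))\le1$. Let $\nu^\star$ be proportional to $\exp(\omega q)\,d\nu$, so that it does not depend on $H$. Donsker--Varadhan gives $G_\omega-\widehat G\le\E_{\nu^\star}(q-\widehat q)$, and Jensen's inequality proves the first claim.

By \eqref{eq:curved}, $q+\alpha\|e\|^2\le\widetilde q:=2\risk(w)-2\risk(w\oplus w')$. The plus sign therefore gives $\E\exp(\omega(\widehat q-\widetilde q))\le1$. For the posterior $\widehat\nu$ defining $\rho_w$,
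\[
\omega\big(\widehat G-\E_{\widehat\nu}\,\widetilde q\big)=\omega\,\E_{\widehat\nu}(\widehat q-\widetilde q)-\KL(\widehat\nu,\nu)\le\log\E_\nu\exp(\omega(\widehat q-\widetilde q)).
\]
Exponentiating and taking expectations proves the second claim. \qed

\subsection{PROOF OF THEOREM \ref{th:blind}(i)}\label{app:blind}

If $\min(t,\log M)\le\lgd$, then $N_{\rm b}\le2t$ and the test set bound suffices. Otherwise $\lgd/\lambda\le C_\alpha\sqrt{\lgd/N_{\rm b}}$. Note that $\eta\le\frac18$ and $t/8\le pn\le3t/16$. Put $\kappa=\lambda/\tau$ and $\beta=54\kappa^2\tau/\alpha$. Choose $c_\alpha$ in \eqref{eq:blind} small enough that
\[
\kappa\le\frac\alpha{96},\qquad \beta\le\min\Big\{\omega,\frac{\log M}{16}\Big\},\qquad \lambda^2\le\min\Big\{n\,\lgd,\frac{tM}{128}\Big\}.
\]
In this proof $S$ denotes the $n$ examples outside $H$.

Write $F\preceq F'$ if $\E e^{c_\alpha\lambda(F-F')}\le e^{C_\alpha\lgd}$ for some $c_\alpha,C_\alpha$. This is a form of the exponential stochastic inequality used by \citet{mhammedi}. By Cauchy--Schwarz, boundedly many such relations can be added. Each implies that $F-F'\le C_\alpha\lgd/\lambda$ with probability $1-\delta$, and that $\E(F-F')_+\le C_\alpha\lgd/\lambda$.

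\emph{Sampling the score.}
Let $\xi_k$ be the held-out error of split $k$ minus the risk of its hypothesis, and let $J_k$ be the number of examples it holds out. Then $\CV-\risk(\widehat\pi)=M^{-1}\sum_k\xi_k$. Hoeffding's inequality and $\Pr(J_1<t/16)\le e^{-t/64}$ give $\E e^{t\xi_1^2/64}\le4$. The $\xi_k$ are i.i.d.\ given $S$, so symmetrisation and Jensen's inequality give
\[
\E\exp\Big(\pm\frac\lambda M\sum_k\big(\xi_k-\E[\xi_1\mid S]\big)\Big)\le\E\exp\Big(\frac{2\lambda^2}{M^2}\sum_k\xi_k^2\Big)\le\E e^{2\lambda^2\xi_1^2/M}\le4 .
\]
Since $g(S)=\E[\xi_1J_1/(pn)\mid S]$, we also have
\[
\big|\E[\xi_1\mid S]-g(S)\big|\le\E[\xi_1^2\mid S]+\frac1{pn}\preceq0 .
\]
Theorem~\ref{th:cv}, applied with $\pm\kappa$, now yields $|\CV-\risk(\widehat\pi)|\preceq\frac{24\kappa}\alpha\Gamma_\beta(\pi_S)$.

\emph{Sampling the free energy.}
Let $F=\beta(\Gamma_\beta(\pi_S)-\Gamma_\beta(\widehat\pi))$. Since $|q|\le2$, we have $F\le4\beta$, and the expectation inside $G_\beta$ lies in $[e^{-2\beta},e^{2\beta}]$. Replacing $\pi_S$ by $\widehat\pi$ in the outer average of $\beta\Gamma_\beta$ causes a mean absolute error of at most $2\beta/\sqrt M$. Doing so in the inner expectation, including its diagonal term, changes that expectation by at most $2e^{2\beta}/\sqrt M$ on average, and its logarithm by at most $2e^{4\beta}/\sqrt M$. Thus $\E|F|\le3e^{4\beta}/\sqrt M$, and
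\[
\E e^F\le e+e^{4\beta}\Pr(F>1)\le e+3 .
\]
As $24\kappa\lambda/\alpha\le\beta$, we conclude that
\begin{equation}\label{eq:mc}
|\CV-\risk(\widehat\pi)|\preceq\frac{24\kappa}\alpha\Gamma_\beta(\widehat\pi)\le\frac{24\kappa}\alpha\Gamma_\omega(\widehat\pi).
\end{equation}

\emph{Conclusion.}
Average Proposition~\ref{prop:gain} over $w\sim\widehat\pi$, using Jensen's inequality. This gives $\Gamma_\omega(\widehat\pi)\preceq\overline G$ and $\risk(\rho)\preceq\risk(\widehat\pi)-\overline G/2$. Since $24\kappa/\alpha\le\frac14$ and $\Gamma_\omega\ge0$, \eqref{eq:mc} implies $|\CV-\risk(\widehat\pi)|\preceq\overline G/4$. Therefore
\[
\risk(\rho)\ \preceq\ \CV-\overline G/4\ \preceq\ \risk(\widehat\pi).
\]
The first relation shows that \eqref{eq:blind} is valid. Together they give $\E\max(B,\risk(\rho))\le\E\risk(\widehat\pi)+C_\alpha\lgd/\lambda$. By Chebyshev's inequality, a split retains fewer than $m-t$ examples with probability at most $C/t$. Hence $\E\risk(\widehat\pi)\le\bench+C/t$, which completes the proof. \qed

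\end{document}
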